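# Global Convergence of Self-Consistent Velocity Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a Fokker–Planck equation (FPE) is transported by a velocity field that is a fixed point of a transformation built from the equation. Self-consistent velocity matching (SCVM) looks for this fixed point by taking gradient steps on a regression loss whose target and sampling law are frozen at the current model. These steps do not in general follow the gradient of any objective, and their convergence has been an open question. We show that, on average, they move the parameter towards the solution, however far away it is. For linear and kernel models this gives almost sure convergence from every initialization, and a Kullback–Leibler error of order $n^{-1/2}$ after $n$ steps. This rate is optimal when the initial law is known only through samples. For two-layer networks, polynomial width suffices. We also characterize the loss weights for which convergence holds, and give a problem on which SCVM succeeds while exact gradient flow on the self-consistency potential is trapped.

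## 1. Introduction

This paper is about computing the solution of

$$
\partial_t\alpha+\operatorname{div}\Big(\alpha\,\big(\underbrace{b+K*\alpha-D\nabla\log\alpha}_{\text{true velocity field }f^*}\big)\Big)=0,\qquad \alpha(0,\cdot)=\alpha_0, \tag{1}
$$

on a time interval $[0,T]$. The drift $b(t,x)$, the interaction force $K(x)$ and the diffusion matrix $D(t,x)$ are given. The classical FPE is the case $b=-\nabla V$, $K=0$, $D=I$.

Shen et al. (2022) proposed to learn $f^*$ rather than $\alpha$. They observed that $f^*$ is a fixed point of an explicit transformation $\mathcal A$, called this property *self-consistency*, and proved that a Sobolev norm of $f-\mathcal A[f]$ bounds the error of the density generated by $f$. Bounds with an $L^2$ norm, and extensions to interacting systems, are due to Boffi and Vanden-Eijnden (2023) and Shen and Wang (2023). Minimizing these norms over a whole trajectory requires differentiating through the flow of $f$. Li, Hurault and Solomon (2023) avoided that cost with SCVM, which freezes the flow at every step. They reported that it outperforms the exact gradient, and left its convergence open. The iteration has since been considered for kinetic equations (Lee, Wang and Li, 2026).

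The error bounds above say that a small loss implies an accurate solution. They do not say that training produces a small loss. Zhou, Osher and Li (2025) analyze gradient training of a loss of this kind for Ornstein–Uhlenbeck processes. We know of no convergence theorem for SCVM. A contraction argument is not available, because $\mathcal A$ loses two derivatives, and weights shared across time rule out an induction over time steps.

Our contribution is the following.

> The inner product of the residual $f-\mathcal A[f]$ with the error $f-f^*$ dominates both the squared velocity error and a Kullback–Leibler (KL) divergence, for every $f$. Hence the distance to the true parameter is a Lyapunov function for SCVM. The method converges globally for linear and kernel models, and from random initialization for wide two-layer networks.

For the classical FPE this covers the original loss, with no convexity assumption on $V$ and no restriction on $T$. For anisotropic diffusion the original loss can be unstable, and we show how to reweight it.

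The evolution of the KL divergence that we use comes from the three papers on error bounds cited above. There it is followed by Young's inequality to certify a trained model. We keep it as an equality and use its sign to analyze training. A similar positivity underlies temporal-difference learning (Tsitsiklis and Van Roy, 1997; Bhandari, Russo and Singal, 2018; Cai et al., 2019) and a biased-gradient method for monotone PDEs (Cohen, Jiang and Sirignano, 2023). In those analyses the sampling law is fixed, whereas here it depends nonlinearly on the parameter. Our treatment of wide networks follows the comparison argument of Ji and Telgarsky (2020).

## 2. Preliminaries

**Domain.** We work on the torus $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$, so integration by parts produces no boundary terms. We write $\mathcal C^r=C([0,T];C^r(\mathcal X))$ for both scalar and vector fields.

**Velocity fields and their flows.** A field $f\in\mathcal C^2$ has a flow $X^f_t$, with $\partial_tX^f_t=f(t,X^f_t)$ and $X_0^f=\mathrm{id}$. It generates the densities $\rho^f_t=X^f_t\sharp\alpha_0$. Along every trajectory $x(t)=X^f_t(x_0)$,

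$$
\frac{d}{dt}\log\rho^f_t(x(t))=-\operatorname{div}f(t,x(t)). \tag{2}
$$

**Hypothesis classes.** A *model* is a $C^1$ map $\theta\mapsto f_\theta$ from a separable Hilbert space $\Theta$ to $\mathcal C^2$. Its derivative is denoted by $J_\theta$. A *linear model* has the form $f_\theta=\Phi\theta$, which includes kernel methods. We also consider the two-layer network

$$
f_\theta(t,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot z),\qquad z=(1,\,t/T,\,\sin x,\,\cos x)\in\mathbb R^{2d+2}. \tag{3}
$$

Here $\sigma$ is smooth, $a_j\in\mathbb R^d$, and all of $\theta=(a_j,w_j)_{j\le m}$ is trained. The width $m$ is even. For $j\le m/2$ we initialize with independent $w_j\sim\pi$ and any $|a_j|\le1$, and we set $(a_{j+m/2},w_{j+m/2})=(-a_j,w_j)$. Thus $f_{\theta_0}=0$.

**Notation.** Euclidean and Hilbert norms are written $|\cdot|$. We set $\langle u,v\rangle_D=u^\top D^{-1}v$ and $|v|_D^2=\langle v,v\rangle_D$. For a field $v$, define

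$$
Sv=\operatorname{div}v+v\cdot\nabla\log\alpha,\qquad \mathcal N(v)=\sup_{t,x}\big(|v|^2+|Sv|\big).
$$

We use $\mathcal N$ to measure approximation errors. Finally, $H_t(f)=\mathrm{KL}(\rho^f_t\,\|\,\alpha_t)$.

## 3. Methodology

### 3.1 Self-Consistency and Velocity Matching

The transformation associated with (1) is

$$
\mathcal A[f]=b+K*\rho^f-D\nabla\log\rho^f .
$$

Since $\rho^{f^*}=\alpha$, we have $\mathcal A[f^*]=f^*$. The self-consistency potentials are

$$
R_j(f)=\int_0^T\!\!\int_{\mathcal X}\sum_{i=0}^j\big|\nabla^i(f-\mathcal A[f])\big|^2\rho^f_t\,dx\,dt .
$$

Shen et al. (2022) minimize $R_2$, and later work uses $R_0$.

SCVM instead regresses the model on a frozen target. Given a symmetric positive definite weight $W$, let

$$
F(\theta,\theta')=\frac12\int_0^T\!\!\int_{\mathcal X}\big(f_\theta-\mathcal A[f_{\theta'}]\big)^\top W\big(f_\theta-\mathcal A[f_{\theta'}]\big)\,\rho^{f_{\theta'}}_t\,dx\,dt .
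$$

Let $g(\theta)$ be the gradient of $F$ in its first argument, evaluated at $\theta'=\theta$. The iteration is

$$
\theta_{k+1}=\theta_k-\eta_k\hat g_k,\qquad \mathbb E_k[\hat g_k]=g(\theta_k), \tag{4}
$$

where $\mathbb E_k$ conditions on everything drawn before step $k$. The original method has $W=I/T$. We abbreviate $f_k=f_{\theta_k}$.

### 3.2 Choosing the Weight and Computing the Update

We take $W=\omega(t)D^{-1}$, where $\omega$ is a probability density on $[0,T]$. Then

$$
g(\theta)\cdot u=\Lambda_{f_\theta}(J_\theta u),\qquad
\Lambda_f(v):=\int_0^T\omega\int_{\mathcal X}\langle v,f-\mathcal A[f]\rangle_D\,\rho^f_t\,dx\,dt. \tag{5}
$$

As in score matching (Hyvärinen, 2005) and in Li et al. (2023), integration by parts removes the score:

$$
\Lambda_f(v)=\int_0^T\omega\int_{\mathcal X}\Big(\langle v,f-b-K*\rho^f_t\rangle_D-\operatorname{div}v\Big)\rho^f_t\,dx\,dt. \tag{6}
$$

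**The divergence estimator.** Draw $t\sim\omega$ and $x_0,y_0\sim\alpha_0$ independently. Transport both points to time $t$ with the current field, obtaining $x$ and $y$. By (6),

$$
\hat g=\nabla_\theta\Big[\tfrac12\big|f_\theta(t,x)-b(t,x)-K(x-y)\big|_D^2-\operatorname{div}f_\theta(t,x)\Big] \tag{7}
$$

is unbiased, where $x$ and $y$ are held fixed in the differentiation. The point $y$ is not needed when $K=0$. We use (7) unless stated otherwise.

**The residual estimator.** Suppose that $K=0$ and that $\nabla\log\alpha_0$ is known. The score can then be integrated along the trajectory, as in Shen et al. (2022). By (5), a second unbiased estimator is defined by

$$
\hat g\cdot u=\big\langle J_\theta u,\ f_\theta-\mathcal A[f_\theta]\big\rangle_D(t,x). \tag{8}
$$

It vanishes identically at the solution.

## 4. Analysis

The following assumptions are in force throughout this section.

**Assumption 1 (the equation).** The coefficients $b,K,D$ are smooth, $D$ is symmetric with $D\succeq I$, and $\alpha$ is a smooth positive solution of (1) on $[0,T]\times\mathcal X$. We set $\kappa=\sup|K|$.

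Any uniformly elliptic $D$ satisfies $D\succeq I$ after rescaling time. This normalization gives $|v|_D\le|v|$.

**Assumption 2 (the weight).** We have $W=\omega D^{-1}$, where $\omega$ is a positive $C^1$ probability density on $[0,T]$ with $-\omega'\ge2\kappa^2\omega$.

When $K=0$, this only asks that $\omega$ be non-increasing. We measure the error of a field by

$$
\mathcal E(f)=\int_0^T\omega\int_{\mathcal X}|f-f^*|_D^2\,\rho^f_t\,dx\,dt+\omega(T)H_T(f)+\int_0^T(-\omega')H_t(f)\,dt .
$$

All three terms are nonnegative. For the classical FPE and the original weight,

$$
T\,\mathcal E(f)=\int_0^T\|f-f^*\|^2_{L^2(\rho^f_t)}\,dt+\mathrm{KL}(\rho^f_T\,\|\,\alpha_T).
$$

**Theorem 1 (main result).** *Let $n\ge1$, $p\in(0,1/e]$, $\ell=\log(1/p)$ and $B,G>0$. Put $\varepsilon_n=BG\sqrt{\ell/n}$. Suppose there is $\bar\theta$ with $|\theta_0-\bar\theta|\le B$ such that, at every $\theta$ with $|\theta-\bar\theta|\le2B$, the estimator satisfies $|\hat g|\le G$ and*

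$$
\mathcal N\big(f^*-f_\theta-J_\theta(\bar\theta-\theta)\big)\le\varepsilon_n. \tag{9}
$$

*Run (4) with the constant step $\eta=B/(6G\sqrt{n\ell})$. Then, with probability at least $1-p$,*

$$
\frac1n\sum_{k=0}^{n-1}\mathcal E(f_k)\le36\,BG\sqrt{\frac{\log(1/p)}{n}} .
$$

**Remark 2.** For a linear model, (9) reads $\mathcal N(f^*-\Phi\bar\theta)\le\varepsilon_n$, and (7) is bounded on every ball. The initialization is therefore arbitrary. Only the true field has to be approximated, and nothing is assumed about the targets $\mathcal A[f_k]$ met during training. By convexity of KL, the mixture $\frac1n\sum_k\rho_T^{f_k}$ has divergence at most $36\varepsilon_n/\omega(T)$ from $\alpha_T$.

**Corollary 3 (two-layer networks).** *Let $\varepsilon\in(0,1)$ and $p\in(0,1/e]$. Suppose that $f^c=\int c(w)\sigma(w\cdot z)\,d\pi(w)$ satisfies $\mathcal N(f^*-f^c)\le\varepsilon$ for some measurable $\mathbb R^d$-valued $c$. Let $A\ge2$ be an upper bound for $d$, $|c|$, $|b|$, $|K|$, $|\nabla\log\alpha|$, for $|w|$ on the support of $\pi$, and for $|\sigma^{(i)}|$ with $0\le i\le3$.*

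*There is an absolute constant $C$ with the following property. For every even $m\ge A^C\varepsilon^{-2}\log\frac1{\varepsilon p}$, there are a step size and a number of steps $n\le A^C\varepsilon^{-2}\log\frac1p$ for which SCVM on the network (3) achieves*

$$
\frac1n\sum_{k<n}\mathcal E(f_k)\le C\varepsilon
$$

*with probability at least $1-2p$.*

If $\sigma=\tanh$ and $\pi$ is uniform on the unit ball, a suitable bounded $c$ exists for every $\varepsilon$. Appendix A proves this together with the corollary. For linear models, the last iterate converges as well.

**Theorem 4 (last iterate).** *Let $f_\theta=\Phi\theta$, where $\Phi:\Theta\to\mathcal C^r$ is compact and $r\ge2$. Suppose that $f^*=\Phi\theta^*$ for some $\theta^*$, and let $\theta_0$ be arbitrary.*

*(a) If the steps are deterministic and positive, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then almost surely*

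$$
f_k\to f^*\ \text{ in }\mathcal C^r,\qquad \rho^{f_k}\to\alpha\ \text{ in }\mathcal C^{r-1},\qquad R_j(f_k)\to0\ \text{ for }j\le r-2 .
$$

*(b) Suppose that $K=0$, $r\ge3$, $\dim\Theta<\infty$ and $\Phi$ is injective, and use the estimator (8). For each $p>0$ there are $\mu,\bar\eta>0$ such that, for any constant step $\eta\le\bar\eta$, with probability at least $1-p$,*

$$
|\theta_k-\theta^*|^2\le4e^{-\mu\eta k}|\theta_0-\theta^*|^2\qquad\text{for all }k .
$$

**Remark 5.** Take $\Theta=H^s((0,T)\times\mathcal X;\mathbb R^d)$ with $s>r+(d+1)/2$, and let $\Phi$ be the Sobolev embedding. Then (4) is a kernel method and $f^*\in\Theta$ automatically. Part (a) thus applies to every equation satisfying Assumption 1, with no approximation hypothesis. For $r\ge4$ it yields $R_2(f_k)\to0$, which Shen et al. (2022) take as a hypothesis.

Theorem 4 is proved in Appendix B, and Appendix C extends the rate to the porous medium equation. All of these results rest on the next lemma.

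**Lemma 6.** *For every $f\in\mathcal C^2$,*

$$
\Lambda_f(f-f^*)\ge\tfrac12\,\mathcal E(f).
$$

*If $K=0$, then $\Lambda_f(f-f^*)=\mathcal E(f)$.*

*Proof.* Write $h=f-f^*$, $\rho=\rho^f$ and $H_t=H_t(f)$. The definition of $f^*$ gives

$$
f-b-K*\rho=h-K*(\rho-\alpha)-D\nabla\log\alpha .
$$

Substituting this in (6), we obtain for every field $v$

$$
\Lambda_f(v)=\int_0^T\omega\int_{\mathcal X}\Big(\langle v,\,h-K*(\rho-\alpha)\rangle_D-Sv\Big)\rho_t\,dx\,dt. \tag{10}
$$

Let $x(t)$ be a trajectory of $f$. By (1),

$$
\frac d{dt}\log\alpha_t(x(t))=\big(-\operatorname{div}f^*+h\cdot\nabla\log\alpha\big)(t,x(t)).
$$

Subtracting this from (2) gives

$$
\frac d{dt}\log\frac{\rho_t}{\alpha_t}(x(t))=-Sh(t,x(t)).
$$

Averaging over $x(0)\sim\alpha_0$ shows that $\dot H_t=-\int Sh\,\rho_t\,dx$. Since $H_0=0$, we also have

$$
\int_0^T\omega\dot H_t\,dt=\omega(T)H_T+\int_0^T(-\omega')H_t\,dt .
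$$

Taking $v=h$ in (10) therefore yields

$$
\Lambda_f(h)=\mathcal E(f)-\int_0^T\omega\int_{\mathcal X}\langle h,K*(\rho-\alpha)\rangle_D\,\rho_t\,dx\,dt. \tag{11}
$$

This proves the claim for $K=0$. In general, Pinsker's inequality gives

$$
|K*(\rho_t-\alpha_t)|^2\le\kappa^2\|\rho_t-\alpha_t\|_{L^1}^2\le2\kappa^2H_t. \tag{12}
$$

The inner product in (11) is thus at most $\frac12|h|_D^2+\kappa^2H_t$. By Assumption 2, the double integral in (11) is at most $\frac12\mathcal E(f)$. ∎

The inequality survives when $f^*$ is replaced by an approximation.

**Lemma 7.** *For all $f,\tilde f\in\mathcal C^2$,*

$$
\Lambda_f(f-\tilde f)\ge\tfrac14\,\mathcal E(f)-2\,\mathcal N(f^*-\tilde f).
$$

*Proof.* Keep the notation above and put $v=f^*-\tilde f$. Young's inequality and (12) give, pointwise,

$$
\langle v,h-K*(\rho-\alpha)\rangle_D-Sv\ \ge\ -\tfrac14|h|_D^2-\tfrac12\kappa^2H_t-2|v|^2-|Sv| .
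$$

By (10) and Assumption 2, $\Lambda_f(v)\ge-\frac14\mathcal E(f)-2\mathcal N(v)$. Since $f-\tilde f=h+v$ and $\Lambda_f$ is linear, Lemma 6 completes the proof. ∎

We also need a standard consequence of Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. Let $\xi_k$ be martingale differences, each lying in a predictable interval of length $\lambda$. Then, for all $a,s>0$,

$$
\mathbb P\Big(\exists j:\ \sum_{k<j}\xi_k\ge a+\frac{js\lambda^2}{8}\Big)\le e^{-sa}. \tag{13}
$$

*Proof of Theorem 1.* Let $\mathcal B$ be the closed ball of radius $2B$ around $\bar\theta$. For $\theta\in\mathcal B$, put $\tilde f=f_\theta+J_\theta(\bar\theta-\theta)$, so that $J_\theta(\theta-\bar\theta)=f_\theta-\tilde f$. By (5), Lemma 7 and (9),

$$
g(\theta)\cdot(\theta-\bar\theta)\ge\tfrac14\mathcal E(f_\theta)-2\varepsilon_n. \tag{14}
$$

Define

$$
Z_k=|\theta_k-\bar\theta|^2,\qquad \xi_k=2\eta\,\big(g(\theta_k)-\hat g_k\big)\cdot(\theta_k-\bar\theta)\,\mathbf 1_{\{\theta_k\in\mathcal B\}} .
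$$

Whenever $\theta_k\in\mathcal B$, expanding the square and using (14) gives

$$
Z_{k+1}\le Z_k-\tfrac\eta2\mathcal E(f_k)+4\eta\varepsilon_n+\eta^2G^2+\xi_k. \tag{15}
$$

The $\xi_k$ are martingale differences with $\lambda=8\eta GB$. Apply (13) with $a=B^2/2$ and $s=4B^2/(n\lambda^2)$, for which $sa=9\ell/8$. With probability at least $1-p$, we then have $\sum_{k<j}\xi_k\le B^2$ for all $j\le n$. We work on this event.

The choice of $\eta$ gives $4n\eta\varepsilon_n=\frac23B^2$ and $n\eta^2G^2\le B^2/36$. If $j\le n$ and $\theta_0,\dots,\theta_{j-1}\in\mathcal B$, then summing (15) yields

$$
Z_j+\frac\eta2\sum_{k<j}\mathcal E(f_k)\le3B^2 .
$$

In particular $\theta_j\in\mathcal B$. By induction the inequality holds for $j=n$. Hence the average error is at most $6B^2/(n\eta)=36\varepsilon_n$. ∎

## 5. Examples

**Setup.** Three explicit examples show that the conclusions of Section 4 are sharp and that they depend on freezing the flow. In all three, $b=K=0$. The proofs are in Appendices D to F.

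**The choice of weight.** The first example is a converse to Assumption 2.

**Proposition 8.** *Let $\alpha_0$ be uniform, so that $f^*=0$. Let $D(t)$ and $W(t)$ be smooth, symmetric, positive definite and independent of $x$. Suppose that $WD$ is not of the form $\omega(t)I$ with $\omega$ non-increasing. Then there is a smooth field $\phi$ such that the model $f_\theta=\theta\phi$, $\theta\in\mathbb R$, has $g(0)=0$ and $g'(0)<0$. Consequently $|\theta-\eta g(\theta)|>|\theta|$ for all small $\theta\ne0$ and every $\eta>0$.*

Thus, for $K=0$ and spatially constant $D$ and $W$, Assumption 2 describes up to a constant factor exactly the weights that work for all realizable linear models. The original weight can already fail for $D=\operatorname{diag}(1,2)$.

**The exact gradient.** In the second example, the bias of SCVM is what allows it to converge.

**Proposition 9.** *Let $d=2$, $T=1$, $D=I$, and let $\alpha_0$ be uniform. For every integer $L\ge1$ there is a smooth field $\phi$ such that the following holds for $f_\theta=\theta\phi$, each $j\in\{0,1,2\}$ and each interval $I_l=(2l\pi,(2l+1)\pi)$ with $1\le l\le L$.*

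1. *The function $\theta\mapsto R_j(f_\theta)$ has a local minimizer in $I_l$. Its gradient flow from the midpoint of $I_l$ never leaves $I_l$.*
2. *Every $\theta\in I_l$ satisfies $\mathrm{TV}(\rho_1^{f_\theta},\alpha_1)\ge0.9$.*

On the same model, SCVM converges to $\theta^*=0$ from every starting point, by Theorem 4.

**The rate.** The third example shows that the exponent in Theorem 1 cannot be improved uniformly in the dimension.

**Proposition 10.** *Let $T=1$, $D=I$ and $\omega=1$. For every $n$ there are a dimension $d$, a linear model and a finite family of initial densities with the following properties.*

1. *Every member satisfies the hypotheses of Theorem 1 with $\theta_0=0$, $B=1/2$ and $G=10$.*
2. *Any estimator $\hat\rho$ computed from $n$ samples of $\alpha_0$ has, for some member, $\mathrm{KL}(\hat\rho\,\|\,\alpha_1)\ge c/\sqrt n$ with probability at least $1/4$. Here $c>0$ is an absolute constant.*

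## 6. Conclusion

The self-consistency residual was introduced to certify a solution of the FPE. We have shown that it also gives a direction of progress towards the solution from any velocity field. This proves convergence of SCVM for linear models, kernel models and wide two-layer networks, and identifies the weight that the loss should carry.

The analysis concerns plain stochastic gradient steps, exactly integrated trajectories and smooth positive solutions on the torus. The constant $A$ in Corollary 3 measures how hard $f^*$ is to represent, and it may grow exponentially with $d$. The networks stay close to their linearization, and we do not treat the regime in which their features change substantially.

## Appendix A. Proof of Corollary 3

In this proof, $P$ denotes a quantity bounded by an absolute power of $A$. Its value may change from line to line.

**The comparison point.** Obtain $\bar\theta$ from $\theta_0$ by adding $c(w_j)/\sqrt m$ to each $a_j$. Then $|\bar\theta-\theta_0|\le A=:B$. By the symmetry of the initialization,

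$$
f_{\bar\theta}=\frac2m\sum_{j\le m/2}c(w_j)\sigma(w_j\cdot z).
$$

Each component of $f_{\bar\theta}-f^c$, and its divergence, is an average of $m/2$ independent centered random functions. These functions are bounded by $P$ and are $P$-Lipschitz in $(t/T,x)$.

The set $[0,1]\times\mathcal X$ has a $1/m$-net whose cardinality has logarithm at most $P\log m$. Hoeffding's inequality and a union bound over this net show that, with probability at least $1-p$,

$$
\sup_{t,x}\Big(|f_{\bar\theta}-f^c|+|\operatorname{div}(f_{\bar\theta}-f^c)|\Big)\le P\sqrt{\frac{\log(m/p)}m}. \tag{16}
$$

Fix an initialization for which (16) holds.

**Linearization.** On the ball $|\theta-\bar\theta|\le2B$, every neuron satisfies $|(a_j,w_j)|\le5A$. In that range, the functions

$$
a\,\sigma(w\cdot z)\qquad\text{and}\qquad \operatorname{div}_x\big(a\,\sigma(w\cdot z)\big)=\sigma'(w\cdot z)\;a\cdot\nabla_x(w\cdot z)
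$$

have first and second derivatives in $(a,w)$ bounded by $P$. Write $u_j$ for the block of $u\in\Theta$ that belongs to neuron $j$. Then

$$
|J_\theta u|+|\operatorname{div}J_\theta u|\le\frac P{\sqrt m}\sum_j|u_j|\le P|u| .
$$

Since $f_{\theta_0}=0$, it follows that $|f_\theta|\le P$ on the ball. Hence (7) is bounded there by some $G$, which we take to be an absolute power of $A$ with $G\ge4$.

Taylor's formula, applied to each neuron, shows that $v=f_{\bar\theta}-f_\theta-J_\theta(\bar\theta-\theta)$ satisfies

$$
|v|+|\operatorname{div}v|\le\frac{P}{\sqrt m}|\bar\theta-\theta|^2\le\frac P{\sqrt m}. \tag{17}
$$

**Applying Theorem 1.** We have $\mathcal N(v_1+v_2+v_3)\le3\sum_i\mathcal N(v_i)$ and $|\nabla\log\alpha|\le A$. By (16) and (17), the left side of (9) is at most $4\varepsilon$ for the stated widths, once $C$ is large enough. Choose

$$
n=\Big\lfloor \frac{B^2G^2\log(1/p)}{16\varepsilon^2}\Big\rfloor\ge1 .
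$$

Then $4\varepsilon\le\varepsilon_n\le4\sqrt2\,\varepsilon$, and Theorem 1 gives the corollary.

**Existence of $c$.** Let $\sigma=\tanh$ and let $\pi$ be uniform on the unit ball. Fix a multi-index $\gamma$ and a vector $a\in\mathbb R^d$. Choose $|s|<1$ with $\sigma^{(|\gamma|)}(s)\ne0$. Take $c=a\,\partial^\gamma\chi$, where $\chi$ is a smooth approximate identity at $(s,0,\dots,0)$.

Integration by parts in $w$ shows that, as $\chi$ concentrates, $f^c$ converges in $\mathcal C^1$ to a nonzero multiple of $a\,z^\gamma$. Polynomials in $z$ are dense in $\mathcal C^1$. Hence so are the fields $f^c$ with bounded $c$. ∎

## Appendix B. Proof of Theorem 4

Put $Z_k=|\theta_k-\theta^*|^2$. By (5) and Lemma 6,

$$
g(\theta)\cdot(\theta-\theta^*)\ge\tfrac12\mathcal E(f_\theta).
$$

By (2), the density $\rho^{f_\theta}$ has a positive lower bound, uniformly on bounded sets of parameters. On each such set there is therefore $c>0$ with

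$$
\mathcal E(f_\theta)\ge c\,Q(\theta),\qquad Q(\theta):=\int_0^T\!\!\int_{\mathcal X}|f_\theta-f^*|^2\,dx\,dt. \tag{18}
$$

**Part (a).** Formula (7) gives $|\hat g_k|^2\le C(1+Z_k)$. Hence

$$
\mathbb E_k[Z_{k+1}]\le(1+C\eta_k^2)Z_k+C\eta_k^2-\eta_k\mathcal E(f_k).
$$

We use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathbb E_k[Z_{k+1}]\le(1+a_k)Z_k+b_k-c_k$ with $\sum(a_k+b_k)<\infty$, then almost surely $Z_k$ converges to a finite limit and $\sum c_k<\infty$.

Fix an outcome for which both conclusions hold. The sequence $\theta_k$ is then bounded. Writing $Q_k=Q(\theta_k)$, we get $\sum\eta_kQ_k<\infty$ from (18). Boundedness also gives $|Q_{k+1}-Q_k|\le C'\eta_k$, so

$$
|Q_{k+1}^2-Q_k^2|\le C'\eta_k\,(2Q_k+C'\eta_k).
$$

The right side is summable, so $Q_k$ converges. Its limit is zero because $\sum\eta_k=\infty$.

Since $\Phi$ is compact, the sequence $f_k$ is precompact in $\mathcal C^r$, and its only possible limit point is $f^*$. Thus $f_k\to f^*$ in $\mathcal C^r$. The flows and their inverses then converge in $C^r$, uniformly in time. Consequently $\rho^{f_k}\to\alpha$ in $\mathcal C^{r-1}$ and $f_k-\mathcal A[f_k]\to0$ in $\mathcal C^{r-2}$.

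**Part (b).** Let $\mathcal B$ be the closed ball of radius $2|\theta_0-\theta^*|$ around $\theta^*$. Since $r\ge3$, the map $\theta\mapsto f_\theta-\mathcal A[f_\theta]$ is Lipschitz on $\mathcal B$ in the supremum norm, and it vanishes at $\theta^*$. Together with (18) and the injectivity of $\Phi$, this gives $0<\mu\le L$ such that, on $\mathcal B$,

$$
|\hat g|\le L|\theta-\theta^*|,\qquad g(\theta)\cdot(\theta-\theta^*)\ge\mu|\theta-\theta^*|^2 .
$$

Set $Y_k=\hat g_k\cdot(\theta_k-\theta^*)/Z_k$ if $\theta_k\in\mathcal B\setminus\{\theta^*\}$, and $Y_k=\mu$ otherwise. Then $|Y_k|\le L$ and $\mathbb E_k[Y_k]\ge\mu$. With $\xi_k=2\eta(\mathbb E_k[Y_k]-Y_k)$, we have for $\theta_k\in\mathcal B$

$$
Z_{k+1}\le Z_k(1-2\eta Y_k+\eta^2L^2)\le Z_k\exp\big(-2\eta\mu+\eta^2L^2+\xi_k\big).
$$

Apply (13) with $\lambda=4\eta L$, $a=\log4$ and $s=\mu/(4\eta L^2)$. With probability at least $1-4^{-s}$,

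$$
\sum_{k<j}\xi_k\le\log4+\frac{j\eta\mu}2\qquad\text{for all }j .
$$

On this event, and for $\eta\le\mu/(2L^2)$, induction gives $Z_j\le4Z_0e^{-\mu\eta j}$ and hence $\theta_j\in\mathcal B$ for all $j$. Finally, $4^{-s}\le p$ when $\eta$ is small enough. ∎

## Appendix C. The Porous Medium Equation

Let $q>1$ and $U(r)=r^q/(q-1)$. Let $\alpha$ be a smooth positive solution of $\partial_t\alpha+\operatorname{div}(\alpha b)=\Delta\alpha^q$, with $b$ smooth. Take

$$
\mathcal A[f]=b-\nabla U'(\rho^f),\qquad f^*=b-\nabla U'(\alpha),\qquad W=\omega I .
$$

In the definition of $\mathcal E$, set $D=I$ and replace $H_t$ by $\int U(\rho^f_t|\alpha_t)\,dx$, where

$$
U(\rho|\alpha)=U(\rho)-U(\alpha)-U'(\alpha)(\rho-\alpha)\ge0 .
$$

In (7), set $K=0$ and multiply the divergence by the frozen factor $\rho^{f_\theta}_t(x)^{q-1}$, which is computed from (2). This estimator is unbiased because $\rho\nabla U'(\rho)=\nabla\rho^q$. For linear models it is bounded on balls.

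**Proposition 11.** *If $-\omega'\ge2(q-1)\|\operatorname{div}f^*\|_\infty\,\omega$, then Theorem 1 holds in this setting for every linear model with $\Phi\bar\theta=f^*$.*

*Proof.* Write $\rho=\rho^f$, $h=f-f^*$ and $\psi=U'(\alpha)$. The continuity equation for $\rho$ gives

$$
\dot H_t=\int\rho f\cdot\nabla(U'(\rho)-\psi)\,dx-\int(\rho-\alpha)\,\partial_t\psi\,dx .
$$

Substitute $f=h+f^*$ and $\partial_t\psi=-f^*\cdot\nabla\psi-(q-1)\psi\operatorname{div}f^*$. The terms containing $f^*$ add up to

$$
\int f^*\cdot\nabla(\rho^q-\alpha^q)\,dx+(q-1)\int(\rho-\alpha)\psi\operatorname{div}f^*\,dx=-(q-1)\int U(\rho|\alpha)\operatorname{div}f^*\,dx .
$$

Since $f-\mathcal A[f]=h+\nabla(U'(\rho)-\psi)$, it follows that

$$
\Lambda_f(h)=\mathcal E(f)+(q-1)\int_0^T\omega\int U(\rho|\alpha)\operatorname{div}f^*\,dx\,dt\ \ge\ \tfrac12\mathcal E(f).
$$

This implies (14), and the rest of the proof of Theorem 1 is unchanged. ∎

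## Appendix D. Proof of Proposition 8

Take $\phi=a(t)\sin(N\zeta\cdot x)$, with $\zeta\in\mathbb Z^d\setminus\{0\}$, $N\in\mathbb N$ and $a$ smooth. Put $u(t)=\int_0^ta(s)\cdot\zeta\,ds$. Linearizing the continuity equation at $\theta=0$ gives

$$
\rho^{f_\theta}_t=(2\pi)^{-d}\big(1-\theta Nu(t)\cos(N\zeta\cdot x)\big)+O(\theta^2)\qquad\text{in }\mathcal C^1 .
$$

We have $g(\theta)=\iint\phi^\top W(\theta\phi\,\rho^{f_\theta}+D\nabla\rho^{f_\theta})\,dx\,dt$. With $M=WD$, this yields $g(0)=0$ and

$$
2g'(0)=\int_0^Ta^\top Wa\,dt+N^2\,\Gamma,\qquad \Gamma:=\int_0^Tu\;a^\top M\zeta\,dt .
$$

It suffices to find $a$ and $\zeta$ with $\Gamma<0$, and then to take $N$ large.

Suppose first that some $M(t_0)$ is not a multiple of $I$. Then one of the vectors $e_i$ or $e_i+e_j$ is not an eigenvector of $M(t_0)$. Call it $\zeta$. Let $v(t)$ be the component of $M(t)\zeta$ orthogonal to $\zeta$, which is nonzero near $t_0$. For $a=\zeta-\lambda v$ we have $u=t|\zeta|^2$ and

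$$
\Gamma=|\zeta|^2\int_0^Tt\,\big(\zeta^\top M\zeta-\lambda|v|^2\big)\,dt .
$$

This is negative for large $\lambda$.

Otherwise $M=\omega I$, with $\omega'>0$ on some open interval in $(0,T)$. Let $u$ be a nonzero smooth function with compact support in that interval. Take $\zeta=e_1$ and $a=u'e_1$. Then

$$
\Gamma=\int_0^T\omega uu'\,dt=-\frac12\int_0^T\omega'u^2\,dt<0 .\qquad∎
$$

## Appendix E. Proof of Proposition 9

For $\beta\in(0,1)$ and $N\in\mathbb N$, let

$$
\phi(x)=\Big(\frac{1+\beta\sin Nx_1}{N},\ \sin x_2\Big).
$$

The two coordinates move independently. Hence $R_j(f_\theta)$ is a sum of two one-dimensional potentials. The second is continuous in $\theta$ and does not depend on $N$ or $\beta$.

The first marginal of $\rho^{f_\theta}_t$ is $\varrho(\theta t,Nx_1)/(2\pi)$, where

$$
\partial_s\varrho+\partial_y\big((1+\beta\sin y)\varrho\big)=0,\qquad \varrho(0,\cdot)=1 .
$$

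The $i$-th derivative of the first component of $f_\theta-\mathcal A[f_\theta]$ equals $N^{i+1}\partial_y^{i+1}\log\varrho+O(N^{i-1})$. Therefore, locally uniformly in $\theta$,

$$
\lim_{N\to\infty}N^{-2j-2}R_j(f_\theta)=\int_0^1\frac1{2\pi}\int_0^{2\pi}\big(|\partial_y^{j+1}\log\varrho|^2\varrho\big)(\theta t,y)\,dy\,dt .
$$

By smooth dependence on $\beta$,

$$
\varrho=1+\beta\big(\sin(y-s)-\sin y\big)+O(\beta^2),
$$

together with all derivatives in $y$, locally uniformly in $s$. Every $y$-derivative of the bracket has mean square $1-\cos s$. Hence, again locally uniformly in $\theta$,

$$
\lim_{\beta\to0}\lim_{N\to\infty}\frac{R_j(f_\theta)}{\beta^2N^{2j+2}}=\int_0^1(1-\cos\theta t)\,dt=1-\frac{\sin\theta}\theta .
$$

The limit equals $1$ at both endpoints of $I_l$ and is smaller at the midpoint. Choose $\beta$ small and then $N$ large. For all $j\le2$ and $l\le L$, the value of $R_j(f_\theta)$ at the midpoint of $I_l$ is then strictly below its values at both endpoints. This proves the first claim.

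By time $1$, the flow multiplies $|\tan(x_2/2)|$ by $e^\theta$. Let $E=\{|\tan(x_2/2)|\ge e^\pi\}$ and $\tau=\frac2\pi\arctan e^{-\pi}<0.03$. Then $\alpha_1(E)=\tau$, while $\rho^{f_\theta}_1(E)\ge1-\tau$ for every $\theta\ge2\pi$. This proves the second claim. ∎

## Appendix F. Proof of Proposition 10

We follow Assouad's method (see Tsybakov, 2009). Put $d=\lceil\sqrt n\rceil$ and $\beta=1/(2d)$. For $s\in\{0,1\}^d$, the heat equation has the solution

$$
\alpha^s_t(x)=\prod_{i=1}^d\frac{1+s_i\beta e^{-t}\cos x_i}{2\pi}.
$$

Define a linear model by

$$
(f_\theta)_i=\frac{\theta_i}{\sqrt d}\,\varphi(t,x_i),\qquad \varphi(t,y)=\frac{e^{-t}\sin y}{1+\beta e^{-t}\cos y}.
$$

The true field is $f_{\bar\theta}$ with $\bar\theta=\beta\sqrt d\,s$, and $|\bar\theta|\le1/2$. We have $|\varphi|\le2$ and $|\partial_y\varphi|\le4$. Hence (7) satisfies $|\hat g|\le4|\theta|/d+4\le10$ whenever $|\theta-\bar\theta|\le1$. This proves the first claim.

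The mean of $\cos x_i$ under $\alpha_1^s$ is $s_i\Delta$, where $\Delta=1/(4ed)$. Given $\hat\rho$, let $\hat s_i=1$ if $\int\cos x_i\,d\hat\rho\ge\Delta/2$, and $\hat s_i=0$ otherwise. Let $Y$ be the number of indices with $\hat s_i\ne s_i$.

Because $\alpha_1^s$ is a product measure, the divergence of $\hat\rho$ from it is at least the sum of the divergences of the marginals. Pinsker's inequality, applied at each misclassified coordinate, gives

$$
\mathrm{KL}(\hat\rho\,\|\,\alpha_1^s)\ge\frac{\Delta^2}{8}\,Y .
$$

Suppose that $s$ and $s'$ differ only in that $s_i=1$ and $s_i'=0$. The $\chi^2$ divergence of $\alpha_0^s$ from $\alpha_0^{s'}$ is $\beta^2/2$. The corresponding laws of $n$ samples thus have KL divergence at most $n\beta^2/2\le1/8$, and total variation distance at most $1/4$.

For uniformly random $s$, each coordinate is therefore misclassified with probability at least $3/8$, so $\mathbb EY\ge3d/8$. Since $Y\le d$, it follows that $\mathbb P(Y\ge d/6)\ge1/4$, and the same bound holds for some fixed $s$. On that event, using $d\le2\sqrt n$,

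$$
\mathrm{KL}(\hat\rho\,\|\,\alpha_1^s)\ge\frac{\Delta^2d}{48}\ge\frac1{1536\,e^2\sqrt n}.\qquad∎
$$
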